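# Optimal Reuse of Linear Sketches via Iterative Remixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rows a fixed sketching matrix $\Pi$ needs in order to answer $T$ adaptively chosen queries $A_t\in\mathbb R^{n\times d}$ from the products $\Pi A_t$ alone. For small constant error and large $n$, subspace embedding and least squares need $\Theta(d\sqrt T)$ rows, and rank-$r$ approximation needs $\Theta(\min\{rT,\sqrt{rdT}\})$ rows. These bounds are tight up to constants when $\log T\le r\le d/4$. For the first two tasks we also obtain the optimal dependence on the error, $\Theta(d\sqrt T/\varepsilon)$, once $T\ge d^2/\varepsilon^6$. Our algorithms adapt the Iterative Hessian Mixing method of Lev et al. (2026) for private regression. They multiply the stored sketch by a fresh, hidden Gaussian matrix before every answer, and they remove the remaining error iteratively. The analysis bounds the operator norm of a score matrix, which saves a factor $\sqrt d$ over the calibration for differential privacy. The lower bounds hold for every sketching matrix and every decoder. For $d=1$ they give a quadratic attack on any linear sketch that accurately estimates the Euclidean norm.

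## 1 Introduction

A linear sketch replaces a tall matrix $A\in\mathbb R^{n\times d}$ by a short matrix $\Pi A\in\mathbb R^{m\times d}$. If $\Pi$ is Gaussian and $m\gtrsim d/\varepsilon^2$, then with high probability
$$
(1-\varepsilon)\|Ax\|\le\|\Pi Ax\|\le(1+\varepsilon)\|Ax\|\qquad\text{for all }x\in\mathbb R^d, \tag{1}
$$
so regression and principal component analysis can be carried out on the sketch. The proof of (1) requires $A$ to be independent of $\Pi$. Often, however, $\Pi$ is fixed once, for example because it is built into a sensor or shared by many parties, and later inputs depend on earlier answers. This paper asks how large $m$ must be to support $T$ such inputs.

Hardt and Woodruff (2013) showed that every linear sketch for the Euclidean norm with $m\ll n$ rows fails after $\mathrm{poly}(m)$ adaptive queries. On the positive side, differential privacy (DP) allows $\widetilde O(\sqrt T)$ independent sketches to answer $T$ queries whose answers are single numbers (Hassidim et al., 2022; Beimel et al., 2022). Ahmadian et al. (2025) gave an attack with $\widetilde O(m^2)$ queries that either defeats the decoder or finds an input that defeats one particular estimator. To our knowledge, no quadratic attack on arbitrary decoders was known.

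Less is understood when the answer is a vector or a matrix, which reveals much more about $\Pi$. Feng et al. (2025) asked whether the $\sqrt T$ method extends to such problems. For $(1+\alpha)$-approximate regression with condition number $\kappa$ they obtained space
$$
\widetilde O\big(\sqrt T\,(d^{2.5}\kappa^2/\alpha^2+d^3\kappa/\alpha)\big), \tag{2}
$$
whereas a single non-adaptive query needs a sketch with only $O(d^2/\alpha)$ entries. This left open whether the extra factors of $d$ and $\kappa$ are necessary.

Our starting point is a method designed for a different purpose. The Iterative Hessian Mixing (IHM) algorithm of Lev et al. (2026) protects a data matrix by publishing only its products with fresh, hidden Gaussian matrices. The cost of $T$ such products with $k$ rows each grows like $\sqrt{kT}$. Following Pilanci and Wainwright (2016), IHM needs these products to be accurate only up to a constant factor, because iteration removes the rest of the error. We apply both principles with the stored sketch in the role of the protected data.

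### 1.1 Our Contributions

We introduce *Remixing* (Algorithm 1), which answers each query with a fresh $k$-row Gaussian sketch of $\Pi A_t$. For $d\ge\log T$, we prove that $\Pi$ satisfies (1) on all $T$ queries with
$$
\varepsilon=O\big(\sqrt{d/m}+\sqrt{kTd}/m\big).
$$
This yields upper bounds for subspace embedding, regression and low-rank approximation, with no assumptions on the queries (Theorem 1).

We then introduce *Iterative Remixing* (Algorithm 2). It lets $\Pi$ degrade to a constant-factor embedding and repairs it on the queries where it errs. This improves the leading term from $d\sqrt T/\varepsilon^2$ to $d\sqrt T/\varepsilon$ (Theorem 2).

Finally, we prove matching lower bounds for all sketching matrices and all decoders (Theorem 3). They show that the overhead of adaptivity is $\sqrt T$ for embedding and regression. For low-rank approximation it is larger: a fresh sketch for every query is optimal until $T\approx d/r$.

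**Organization.** Section 2 gives background and defines the model. Section 3 presents the algorithms and their guarantees. Section 4 compares them with earlier methods and with the lower bounds, and Section 5 lists what remains open. Complete proofs are in the appendices.

## 2 Background and Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. The law of an $m\times n$ matrix with i.i.d. $\mathcal N(0,1/m)$ entries is $\mathcal G(m,n)$. The column space of $A$ is $\mathrm{col}(A)$, and its pseudoinverse is $A^+$. The *distortion* of a matrix $M$ on a subspace $\mathcal E$ is
$$
\mathrm{err}(M;\mathcal E)=\max_{x\in\mathcal E,\ \|x\|=1}\big|\|Mx\|-1\big|,
$$
with value $0$ if $\mathcal E=\{0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

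### 2.1 Gaussian Sketches

Besides the Gaussian concentration and Poincaré inequalities for Lipschitz functions, we use two known facts.

**Proposition 1** (Davidson and Szarek, 2001). *Let $S\sim\mathcal G(m,n)$, and let $\mathcal E$ be a fixed subspace of dimension $q\le m$. For all $u\ge0$,*
$$
\mathbb P\big(\mathrm{err}(S;\mathcal E)>(\sqrt q+u)/\sqrt m\big)\le2e^{-u^2/2}.
$$
*Moreover, any $m\times q$ matrix of i.i.d. standard Gaussians has expected operator norm at most $\sqrt m+\sqrt q$.*

**Proposition 2** (Cohen et al., 2015; Musco and Musco, 2020). *Let $M\in\mathbb R^{m\times d}$ be fixed, and let $S\sim\mathcal G(k,m)$ with $k\ge C(r+\log(1/\varrho))/\varepsilon^2$. With probability at least $1-\varrho$, every orthogonal projector $Q$ of rank $r$ satisfies*
$$
\big|\|SM(I-Q)\|_F^2-\|M(I-Q)\|_F^2\big|\le\varepsilon\|M(I-Q)\|_F^2 .
$$

### 2.2 Problem Setup: Adaptive Sketching

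A *scheme with $m$ rows* consists of a random matrix $\Pi\in\mathbb R^{m\times n}$, drawn once, and a *decoder*. In round $t\le T$, an *analyst* chooses $A_t\in\mathbb R^{n\times d}$ using its own randomness and the previous answers. The decoder sees $\Pi A_t$ and returns an answer. It may know $\Pi$, use randomness and remember earlier rounds. Both parties are computationally unbounded and work with real numbers.

We consider three tasks, each with an accuracy parameter $\varepsilon$.

- **(T₁) Embedding.** Return a matrix $Y$ with $\big|\|Yx\|-\|Ax\|\big|\le\varepsilon\|Ax\|$ for all $x$. For $d=1$ this is norm estimation.
- **(T₂) Regression** ($d\ge2$). Writing $A=[y,X]$, return $\widehat w$ with $\|y-X\widehat w\|^2\le(1+\varepsilon^2)\min_w\|y-Xw\|^2$.
- **(T₃) Rank-$r$ approximation.** Return an orthogonal projector $Q$ of rank $r$ that minimizes $\|A(I-Q)\|_F$ up to a factor $1+\varepsilon$.

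A scheme has *failure probability* $\varrho$ if, against every analyst, all $T$ answers are correct with probability at least $1-\varrho$. In the upper bounds we take $\varepsilon,\varrho\in(0,1/2]$ and set
$$
D=d+\log(T/\varrho),\qquad \bar r=r+\log(T/\varrho).
$$
The choice $\Pi=I$ always gives a scheme with $n$ rows.

## 3 Our Method: Iterative Remixing

We begin with the version that has no iteration and no state.

> **Algorithm 1: Remixing**
>
> **Stored sketch:** $\Pi\sim\mathcal G(m,n)$. **Parameter:** $k$. In round $t$:
>
> 1. Draw $S_t\sim\mathcal G(k,m)$.
> 2. Output $Y_t=S_t\Pi A_t$ and discard $S_t$.

**Theorem 1.** *If $m\ge C\big(D/\varepsilon^2+\sqrt{kTD}/\varepsilon\big)$, then against every analyst, with probability at least $1-\varrho$, Algorithm 1 satisfies $\mathrm{err}(\Pi;\mathrm{col}(A_t))\le\varepsilon$ for all $t\le T$. Consequently, there are schemes with failure probability $\varrho$ that solve*

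1. *embedding and regression with $O(D\sqrt T/\varepsilon^2)$ rows;*
2. *rank-$r$ approximation with $O\big(\min\{\bar rT,\sqrt{\bar rDT}\}/\varepsilon^2\big)$ rows.*

**Proof Outline for Theorem 1.** Let $\mathsf G$ be the *score*, that is, the gradient in $\Pi$ of the log-likelihood of the transcript. Gaussian interpolation shows that adaptivity increases the distortion, in $L^p$, by at most the $L^p$ norm of $\|\mathsf G\|/m$. Each round contributes to $\mathsf G$ a centered $d\times d$ Wishart matrix with $k$ degrees of freedom, multiplied on both sides by bounded predictable matrices. A martingale inequality that does not depend on $m$ or $n$ then gives $\|\mathsf G\|\lesssim\sqrt{kTD}+D$. The interpolation is in the style of Pisier (1986) and Otto and Villani (2000). The martingale inequality uses the variational method of Catoni and Giulini (2017) and Zhivotovskiy (2024).

Theorem 1 pays for accuracy twice. Accurate answers require $k\approx D/\varepsilon^2$, and the distortion that these answers allow must then be kept below $\varepsilon$. Our second algorithm avoids the latter cost. As in IHM, the matrix being mixed has to be accurate only up to a constant factor.

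> **Algorithm 2: Iterative Remixing**
>
> **Stored sketch:** independent $\Pi,\Phi,\Psi\sim\mathcal G(m,n)$, stacked. **Parameters:** $k,K,\eta$.
>
> **State:** $\Pi W$ and $\Phi W$, where the matrix $W$ is initially empty. In round $t$:
>
> 1. Compute $X_t=(\Pi W)^+\Pi A_t$ and
> $$\widetilde A_t=\begin{pmatrix}\Pi(A_t-WX_t)\\ \Phi WX_t\end{pmatrix}.$$
> 2. Draw $S_t\sim\mathcal G(k,2m)$ and set $Y_t=S_t\widetilde A_t$.
> 3. If $\big|\|Y_tx\|-\|\Psi A_tx\|\big|\le4\eta\|\Psi A_tx\|$ for all $x$, output $Y_t$.
> 4. Otherwise *repair*: append the columns of $A_t$ to $W$ and output $\Phi A_t$. Halt at the $K$-th repair.

Line 1 uses $\Pi$ to split the query into a part in $\mathrm{col}(W)$ and a residual, and measures the first part with the reference sketch $\Phi$. Line 3 amounts to two comparisons of $d\times d$ positive semidefinite matrices.

**Theorem 2.** *There are parameters $k,K=O(D/\varepsilon^2)$ and $\eta=\varepsilon/6$ with which Algorithm 2 solves embedding with failure probability $\varrho$ using*
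$$
O\big(D\sqrt T/\varepsilon+D^2/\varepsilon^4\big)
$$
*rows. The same bound holds for regression.*

**Proof Outline for Theorem 2.** Although $W$ grows, each round still contributes only a $d\times d$ Wishart matrix to the score. Hence $m\gtrsim\sqrt{kTD}$ keeps the distortion of $\Pi$ below $1/2$. The same argument in the Frobenius norm shows that only $O(D/\varepsilon^2)$ orthogonal directions can be distorted by $\Omega(\varepsilon)$. Every repair exhibits a new such direction, so the algorithm does not reach $K$ repairs.

**Remark 1.** Checking answers against held-out randomness goes back to Dwork et al. (2015). Our analysis of $\Psi$ is the computation-paths argument of Ben-Eliezer et al. (2022). Learning from flagged queries is the principle of the estimator–corrector–learner framework of Gribelyuk et al. (2026a; 2026b). The new ingredient is the score bound, which controls both the distortion and the number of repairs.

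### 3.1 Choosing Parameters

1. **Mixing size $k$.** Take the number of rows that a non-adaptive Gaussian sketch needs for the task at failure probability of order $\varrho/T$. Since $Y_t$ is exactly a fresh Gaussian sketch of $\Pi A_t$, any guarantee for such sketches can be combined with Theorem 1.
2. **Stored size $m$.** At constant accuracy, take a multiple of $D+\sqrt{kTD}$. The second term is the geometric mean of $D$ and the naive size $kT$.
3. **Number of repairs $K$.** This is of order $D/\varepsilon^2$. The state of Algorithm 2 consists of at most $K$ earlier sketches.

None of these choices depends on the norms or the condition numbers of the queries.

## 4 Comparison Between Methods for Adaptive Sketching

### 4.1 Methods Based on Differential Privacy

Feng et al. (2025) solve the regression problem with many independent sketches and release a private median of each coordinate. Their bound (2) pays for composition over the coordinates and for converting coordinate errors into prediction error.

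One could instead treat the rows of $\Pi$ as the private data, since Gaussian mixing is itself a DP mechanism (Blocki et al., 2012; Sheffet, 2017; Lev et al., 2025). The calibration in IHM requires the smallest eigenvalue of the Gram matrix to exceed $\sqrt{kT}$ times the largest squared row norm. For a query with orthonormal columns, these two quantities are about $1$ and $d/m$. The calibration therefore calls for $m\gtrsim d\sqrt{kT}$, a factor $\sqrt d$ above Theorem 1.

A different private mechanism would not avoid this loss for embeddings, because privately estimating even one Gaussian covariance in operator norm takes about $d^{3/2}$ samples (Narayanan, 2023). For regression alone, private solvers with nearly linear sample size (Brown et al., 2024) may give another route to our upper bound, up to logarithmic factors.

### 4.2 Limits of Arbitrary Schemes

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for every scheme with $m$ rows and failure probability at most $1/20$.*

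1. *If it solves embedding or regression with $\varepsilon\le\varepsilon_0$, and $n\ge d/\varepsilon^2$, then $m\ge c\min\{n,\ d\sqrt T/\varepsilon\}$.*
2. *If it solves rank-$r$ approximation with $\varepsilon\le1$, where $r\le d/4$ and $n\ge2d$, then $m\ge c\min\{n,\ rT,\ \sqrt{rdT}\}$.*

**Proof Sketch.** Each query contains a signal in a fixed subspace and fresh Gaussian noise. The analyst adds up the noise, weighted by the answers, into a matrix $U_t$. Correct answers force the sketch of $U_t$ to drift toward the sketch of the signal. This much is a fingerprinting argument (Steinke and Ullman, 2015), close to the attack of Ahmadian et al. (2025). The new step is to add a small random multiple of $U_t$ to every query. The decoder then cannot correlate its answer strongly with the noise along $U_t$, so the sketch of $U_t$ grows slowly. Comparing drift with growth gives the bound. See Appendix B.

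### 4.3 Comparison of Guarantees

| Method | Embedding | Regression | Rank-$r$ approximation |
|---|---|---|---|
| Fresh sketch for each query | $dT$ | $dT$ | $rT$ |
| Feng et al. (2025), space divided by $d$ | – | $(d^{3/2}\kappa^2+d^2\kappa)\sqrt T$ | – |
| Mixing calibrated for DP | $d^{3/2}\sqrt T$ | $d^{3/2}\sqrt T$ | $d\sqrt{rT}$ |
| **Upper bound (Theorem 1)** | $d\sqrt T$ | $d\sqrt T$ | $\min\{rT,\sqrt{rdT}\}$ |
| **Lower bound (Theorem 3)** | $d\sqrt T$ | $d\sqrt T$ | $\min\{rT,\sqrt{rdT}\}$ |

*Table 1: Number of rows at small constant error and large $n$, with logarithms omitted.*

**Dimension.** At constant $\varepsilon$ and $\varrho$, the last two rows agree up to constants when $d\ge\log T$, or $r\ge\log T$ in the last column. Otherwise they agree up to a factor $O(\log T)$.

**Accuracy.** For $T\ge D^2/\varepsilon^6$, the first term in Theorem 2 dominates and matches Theorem 3 up to a factor $O(D/d)$.

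**Conditioning.** For $(1+\alpha)$-approximate regression, Theorem 1 gives a sketch with $O(dD\sqrt T/\alpha)$ entries, independently of $\kappa$. Being linear, it can be maintained under the additive updates considered by Feng et al. (2025). This count does not include a description of the dense matrix $\Pi$.

**Model.** Theorem 3 concerns a matrix that is fixed in advance. A streaming algorithm that sees individual updates can draw new sketches during the stream, and can then estimate norms in polylogarithmic space (Gribelyuk et al., 2026a). That option is unavailable when inputs arrive already sketched.

## 5 Discussion and Future Work

At constant accuracy, remixing one Gaussian sketch is an optimal way to answer adaptive queries for all three tasks, except in the range where fresh sketches are already optimal.

We have not determined the dependence on $\varepsilon$ for embedding and regression when $T<D^2/\varepsilon^6$, or for low-rank approximation. Our lower bounds concern sketches of the form $\Pi A$, and general linear maps of the entries of $A$ might do better. Finally, the interpolation argument uses the Gaussian law of $\Pi$. An extension to sparse or pseudorandom matrices would reduce both the update time and the cost of storing $\Pi$.

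## Appendix A: Proofs of Theorems 1 and 2

We first define a game that covers both algorithms and state three lemmas. The theorems are proved in A.1 and A.2, and the lemmas in A.3.

Fix a smooth even function $\phi:\mathbb R\to[1/8,8]$ with $\phi(x)=x^2$ for $1/2\le|x|\le3/2$ and $\phi(x)=1$ for $|x|\ge2$.

**Definition 1 (clipped game).** Let $\Pi\sim\mathcal G(m,n)$ and $q\le m$. In round $t\le T$ the analyst chooses

- a matrix $A_t\in\mathbb R^{n\times d}$;
- a subspace $\mathcal B_t$ such that $\mathcal E_t=\mathcal B_t+\mathrm{col}(A_t)$ has dimension at most $q$;
- a quadratic form $h_t$ on $\mathcal B_t$ with $\frac14\|b\|^2\le h_t(b)\le4\|b\|^2$.

Let the columns of $O_t$ be an orthonormal basis of $\mathcal E_t$. In this basis, the matrix
$$
M_t=\phi\big((O_t^\top\Pi^\top\Pi O_t)^{1/2}\big)
$$
defines an inner product on $\mathcal E_t$. For $a=A_tx$, let $\widehat a$ be the $M_t$-orthogonal projection of $a$ onto $\mathcal B_t$, and define the symmetric matrix $H_t$ by
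$$
x^\top H_tx=\|a-\widehat a\|_{M_t}^2+h_t(\widehat a). \tag{3}
$$
The analyst receives $Y_t=Z_tH_t^{1/2}$, where $Z_t\sim\mathcal G(k,d)$ is fresh. It may stop early. The transcript $\mathcal T$ consists of its own randomness and the matrices it receives.

If $\mathrm{err}(\Pi;\mathcal E_t)\le1/2$, then $\|a\|_{M_t}=\|\Pi a\|$ on $\mathcal E_t$. In that case $Y_t$ has the same conditional law as in Algorithm 1 when $\mathcal B_t=\{0\}$. It has the same conditional law as in Algorithm 2 when $\mathcal B_t=\mathrm{col}(W)$ and $h_t(b)=\|\Phi b\|^2$. We can therefore couple each algorithm with the clipped game so that

$$
\text{the two runs coincide whenever }\max_t\mathrm{err}(\Pi;\mathcal E_t)\le1/2\text{ in the clipped run.} \tag{4}
$$

**Lemma 1 (matrix martingales).** *Let $(\mathcal F_t)$ be a filtration, $k\ge1$, and $1\le\ell'\le\ell$. Let $B_t\in\mathbb R^{m\times\ell}$ and $B_t'\in\mathbb R^{n\times\ell'}$ be $\mathcal F_{t-1}$-measurable, with operator norms at most $1$. Let $N_t\in\mathbb R^{\ell\times\ell'}$ be $\mathcal F_t$-measurable, with*
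$$
\mathbb E\big[e^{x^\top N_ty}\mid\mathcal F_{t-1}\big]\le e^{2k\|x\|^2\|y\|^2}\qquad\text{whenever }\|x\|\|y\|\le1/4 .
$$
*Then, for $p\ge2$ and $\Lambda=\ell+\log T+p$,*
$$
\Big\|\,\big\|\textstyle\sum_{t\le T}B_tN_tB_t'^\top\big\|\,\Big\|_{L^p}\le C\big(\sqrt{kT\Lambda}+\Lambda\big).
$$

**Lemma 2 (transfer).** *In the clipped game, let $\Pi'\sim\mathcal G(m,n)$ be independent of $(\Pi,\mathcal T)$, and let $p\ge2$. Suppose that $f(\mathcal T,\cdot)$ is nonnegative and $1$-Lipschitz in the operator norm for every $\mathcal T$. Then*
$$
\|f(\mathcal T,\Pi)\|_{L^p}\le\|f(\mathcal T,\Pi')\|_{L^p}+\frac{C(\sqrt{kT\Lambda}+\Lambda)}{m},\qquad\Lambda=d+\log T+p .
$$
*If $f(\mathcal T,\cdot)$ is instead $1$-Lipschitz in the Frobenius norm, the same bound holds with $\Lambda=d^2+\log T+p$.*

**Lemma 3 (repair).** *Let $\mathcal E=\mathcal B\oplus\mathcal V$ be an orthogonal decomposition, and let $P_{\mathcal E}$ be the orthogonal projector onto $\mathcal E$. Let $\eta\le1$ and $\delta=\eta/22$. Suppose that $\mathrm{err}(\Pi;\mathcal E)\le1/2$, that $\mathrm{err}(\Phi;\mathcal B)\le\eta/2$, and that*
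$$
\|P_{\mathcal E}(\Pi^\top\Pi-I)v\|\le\delta\|v\|\qquad\text{for all }v\in\mathcal V. \tag{5}
$$
*For a unit vector $a\in\mathcal E$, let $\widehat a$ minimize $\|\Pi(a-b)\|$ over $b\in\mathcal B$. Then $\big(\|\Pi(a-\widehat a)\|^2+\|\Phi\widehat a\|^2\big)^{1/2}$ is within $\eta$ of $1$.*

### A.1 Proof of Theorem 1

*Step 1: Distortion in the clipped game.* The function $f(\mathcal T,M)=\max_t\mathrm{err}(M;\mathcal E_t)$ is $1$-Lipschitz in the operator norm. Since $\Pi'$ is independent of the subspaces $\mathcal E_t$, Proposition 1 and a union bound give
$$
\|f(\mathcal T,\Pi')\|_{L^p}\le C\sqrt{(q+\log T+p)/m}.
$$
Take $p=\log(8/\varrho)$. By Lemma 2 and Markov's inequality, with probability at least $1-\varrho/8$,
$$
\max_t\mathrm{err}(\Pi;\mathcal E_t)\le C\Big(\sqrt{\frac{q+D}{m}}+\frac{\sqrt{kTD}+D}{m}\Big). \tag{6}
$$
For Algorithm 1 we have $q=d$, so the right side is at most $\varepsilon\le1/2$. The first claim now follows from (4).

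*Step 2: Embedding and regression.* Take $k=\lceil CD/\varepsilon^2\rceil$. The matrix $S_t$ is independent of $\Pi A_t$. By Proposition 1, with probability at least $1-\varrho/2$, every $S_t$ has distortion at most $\varepsilon/3$ on $\mathrm{col}(\Pi A_t)$. Combining this with Step 1 at accuracy $\varepsilon/3$ solves embedding with $O(D\sqrt T/\varepsilon^2)$ rows.

Any correct embedding $Y$ of $A=[y,X]$ defines a linear map $M:Ax\mapsto Yx$ on $\mathrm{col}(A)$ with $|\langle Ma,Mb\rangle-\langle a,b\rangle|\le3\varepsilon\|a\|\|b\|$. Let $\widehat w$ minimize $\|M(y-Xw)\|$, which can be computed from $Y$. Let $w^*$ be an exact least-squares solution, and put $z=y-Xw^*$ and $u=X(\widehat w-w^*)$. Then $z\perp u$, and the normal equations give
$$
\tfrac14\|u\|^2\le\|Mu\|^2=\langle Mu,Mz\rangle\le3\varepsilon\|u\|\|z\|.
$$
Hence $\|y-X\widehat w\|^2=\|z\|^2+\|u\|^2\le(1+144\varepsilon^2)\|z\|^2$. Replacing $\varepsilon$ by $\varepsilon/12$ solves regression.

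*Step 3: Low-rank approximation.* Take $k=\lceil C\bar r/\varepsilon^2\rceil$, and return the projector that minimizes $\|Y_t(I-Q)\|_F$. By Step 1 and Proposition 2, this cost is within a factor $1\pm O(\varepsilon)$ of $\|A_t(I-Q)\|_F$ for all $Q$ and $t$. After rescaling $\varepsilon$, the scheme uses $O\big((D+\sqrt{\bar rDT})/\varepsilon^2\big)$ rows. This is the claimed bound if $\bar rT\ge D$. Otherwise, store $T$ independent blocks of $k$ rows and use block $t$ only in round $t$. ∎

### A.2 Proof of Theorem 2

Set $\eta=\varepsilon/6$, $\delta=\eta/22$, $p=\log(8/\varrho)$, and
$$
k=\lceil C_1D/\varepsilon^2\rceil,\qquad K=\lceil C_2D/\varepsilon^2\rceil,\qquad q=dK,\qquad m=\big\lceil C_3\big(\sqrt{kTD}+KD/\varepsilon^2\big)\big\rceil .
$$
The constants $C_1,C_2,C_3$ are chosen large enough, in this order. The total number of rows, $3m$, is as claimed.

Consider the clipped game whose analyst simulates the original analyst, the matrices $\Phi$ and $\Psi$, and Lines 3 and 4. It plays $\mathcal B_t=\mathrm{col}(W)$ and $h_t(b)=\|\Phi b\|^2$. It stops after the $K$-th repair, or as soon as $\mathrm{err}(\Phi;\mathrm{col}(W))>\eta/2$. All its moves are therefore allowed by Definition 1. Let $\mathcal B$ be the final value of $\mathrm{col}(W)$, with orthonormal basis $O$. Define
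$$
f(\mathcal T,M)=\Big(\sum_i\big(|\sigma_i(MO)-1|-\delta/5\big)_+^2\Big)^{1/2},
$$
where $\sigma_i$ denotes the $i$-th singular value.

*Step 1: The good events.* We show that each of the following fails with probability at most $\varrho/8$ in the clipped run.

**(a)** *$\mathrm{err}(Z_t;\mathbb R^d)\le\eta$ for all $t$.* This follows from Proposition 1 and a union bound.

**(b)** *$\mathrm{err}(\Psi;\mathrm{col}(A_t))\le\eta$ for all $t$.* Fix all randomness except $\Psi$. The queries are then determined by the set of rounds in which a repair occurs, and there are at most $(T+1)^K$ such sets. Since $m\ge4d/\eta^2$, Proposition 1 bounds the failure probability by $2T(T+1)^Ke^{-m\eta^2/8}\le\varrho/8$.

**(c)** *$\mathrm{err}(\Phi;\mathcal B)\le\eta/2$.* Fix all randomness except $\Phi$. The run depends on $\Phi$ only through the images of the appended columns, and each column is chosen before its image is used. Let $o_1,o_2,\dots$ be the Gram–Schmidt orthonormalization of these columns. Then $o_j$ is determined by $\Phi o_1,\dots,\Phi o_{j-1}$, and conditionally on these vectors $\Phi o_j\sim\mathcal N(0,I/m)$. After padding with independent columns, the images form a matrix with law $\mathcal G(m,q)$. Proposition 1 applies.

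**(d)** *$\mathrm{err}(\Pi;\mathcal E_t)\le1/2$ for all $t$.* This follows from (6).

**(e)** *$f(\mathcal T,\Pi)\le C\sqrt D$, with $C$ independent of $C_1,C_2,C_3$.* The vector of singular values is $1$-Lipschitz from the Frobenius norm to the Euclidean norm (Mirsky's inequality), so $f(\mathcal T,\cdot)$ is $1$-Lipschitz in the Frobenius norm. Since $\sqrt{q/m}\le\delta/5$, Proposition 1 gives
$$
\|f(\mathcal T,\Pi')\|_{L^p}\le\sqrt q\,\big\|(\mathrm{err}(\Pi';\mathcal B)-\delta/5)_+\big\|_{L^p}\le C\sqrt{qp/m}\le C\sqrt D .
$$
The additional term in Lemma 2 is at most $C(D\sqrt{kT}+D^2)/m\le C\sqrt D$, because $m\ge\max\{\sqrt{kTD},D^2\}$. Markov's inequality gives (e).

Assume from now on that (a)–(e) hold. By (c), (d) and (4), the clipped run is a run of Algorithm 2.

*Step 2: Every answer is correct.* An answer from Line 4 is correct by (c). By (b), an answer from Line 3 satisfies
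$$
(1-4\eta)(1-\eta)\|A_tx\|\le\|Y_tx\|\le(1+4\eta)(1+\eta)\|A_tx\|,
$$
so its relative error is at most $6\eta=\varepsilon$.

*Step 3: There are fewer than $K$ repairs.* Let $\mathcal V_t$ be the orthogonal complement of $\mathcal B_t$ in $\mathcal E_t$. Suppose that (5) holds for $\mathcal V_t$. By Lemma 3, (a) and (b), whenever $A_tx\ne0$,
$$
1-4\eta\le\frac{(1-\eta)^2}{1+\eta}\le\frac{\|Y_tx\|}{\|\Psi A_tx\|}\le\frac{(1+\eta)^2}{1-\eta}\le1+4\eta .
$$
When $A_tx=0$, both norms vanish. So no repair occurs in round $t$.

Every repair therefore provides a unit vector in $\mathcal V_t$ that violates (5), and it adds $\mathcal V_t$ to $\mathrm{col}(W)$. If $K$ repairs occur, we obtain orthonormal vectors $v_1,\dots,v_K\in\mathcal B$ with $\|\Delta v_j\|>\delta$, where $\Delta=P_{\mathcal B}(\Pi^\top\Pi-I)P_{\mathcal B}$.

The eigenvalues of $\Delta$ on $\mathcal B$ are $\sigma_i^2-1$, where $\sigma_i=\sigma_i(\Pi O)$. We have $\sigma_i\le3/2$ by (d), since $\mathcal B=\mathcal E_t$ at the last repair. Hence
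$$
\big(|\sigma_i^2-1|-\delta/2\big)_+\le\tfrac52\big(|\sigma_i-1|-\delta/5\big)_+ .
$$
Truncating the eigenvalues at $\pm\delta/2$ gives $\Delta=\Delta_1+\Delta_2$ with $\|\Delta_1\|\le\delta/2$ and $\|\Delta_2\|_F\le\frac52f(\mathcal T,\Pi)$. By (e),
$$
K\delta^2/4\le\sum_j\|\Delta_2v_j\|^2\le\|\Delta_2\|_F^2\le CD .
$$
This is false for large $C_2$, so the algorithm answers all $T$ queries. Regression follows as in Step 2 of A.1. ∎

### A.3 Proofs of the Auxiliary Lemmas

**Proof of Lemma 1.** Let $\beta=\ell+\log T$, and let $\mathrm{clip}$ denote the Euclidean projection onto the ball of radius $4$. For $a\in\mathbb R^m$ and $b\in\mathbb R^n$, put
$$
F(a,b)=\sum_t\mathrm{clip}(B_t^\top a)^\top N_t\,\mathrm{clip}(B_t'^\top b).
$$
Fix $0<\lambda\le1/64$. Applying the hypothesis round by round gives $\mathbb E\exp(\lambda F(a,b)-512kT\lambda^2)\le1$ for every $(a,b)$. Let $\pi=\mathcal N(0,I/\beta)$ on $\mathbb R^{m+n}$, and let
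$$
\Omega=\log\int\exp(\lambda F-512kT\lambda^2)\,d\pi .
$$
Then $\mathbb Ee^\Omega\le1$, so $\mathbb P(\Omega>s)\le e^{-s}$ and $\|\Omega_+\|_{L^p}\le p$.

For unit vectors $u,v$, let $\nu=\mathcal N((u,v),I/\beta)$, so that $\mathrm{KL}(\nu\|\pi)=\beta$. The Donsker–Varadhan inequality gives, simultaneously for all $u,v$,
$$
\int F\,d\nu\le512kT\lambda+(\beta+\Omega_+)/\lambda . \tag{7}
$$

Next we remove the clipping. Under $\nu$ we have $a=u+\zeta/\sqrt\beta$ with $\zeta$ standard Gaussian. Since $\mathbb E_\zeta\|B_t^\top\zeta\|\le\sqrt\ell\le\sqrt\beta$, Gaussian concentration gives $\nu(\|B_t^\top a\|>2+s)\le e^{-\beta s^2/2}$. Therefore
$$
\Big\|\int\mathrm{clip}(B_t^\top a)\,d\nu-B_t^\top u\Big\|\le\int(\|B_t^\top a\|-4)_+\,d\nu\le\int_2^\infty e^{-\beta s^2/2}\,ds\le e^{-2\beta}.
$$
The same bound holds for $b$, which is independent of $a$ under $\nu$. So the $t$-th term of $\int F\,d\nu$ is within $5e^{-2\beta}\|N_t\|$ of $u^\top B_tN_tB_t'^\top v$. Maximizing over $u,v$ in (7) yields
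$$
\Big\|\sum_tB_tN_tB_t'^\top\Big\|\le512kT\lambda+\frac{\beta+\Omega_+}{\lambda}+5e^{-2\beta}\sum_t\|N_t\| .
$$
By the hypothesis, each entry of $N_t$ has $L^p$ norm at most $C(\sqrt{kp}+p)$. Since $T\ell^2e^{-2\beta}\le1$, the last term also has $L^p$ norm at most $C(\sqrt{kp}+p)$. Take $\lambda=\min\{1/64,\sqrt{\Lambda/(kT)}\}$ to finish. ∎

**Proof of Lemma 2.** We may assume that $A_t$ has orthonormal columns, at most $d$ of them. Indeed, the analyst can query an orthonormal basis of $\mathrm{col}(A_t)$ and multiply the reply on the right by a known matrix, which produces the required law. Let $\mathcal L(\mathcal T\mid\Pi)$ be the product of the conditional Gaussian densities of the replies, and let $\mathsf G=\nabla_\Pi\log\mathcal L$. In this derivative the transcript is held fixed, and with it all the queries.

*Step 1: The score of one round.* Drop the index $t$ and work in the basis $O$ of $\mathcal E$. Let the columns of $E$ be an orthonormal basis of $\mathcal B$, and regard $h$ as a symmetric matrix that vanishes on $\mathcal B^\perp$. Put
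$$
J=E(E^\top ME)^{-1}E^\top,\qquad\widehat A=JMA,\qquad R=A-\widehat A,\qquad L=R+2Jh\widehat A,
$$
with $J=0$ if $\mathcal B=\{0\}$. The spectrum of $M$ lies in $[1/8,8]$ and $\|h\|\le4$, so all four matrices have norm $O(1)$. Equation (3) reads $H=R^\top MR+\widehat A^\top h\widehat A$. We have $H\succeq I/16$, because $\frac18\|a-\widehat a\|^2+\frac14\|\widehat a\|^2\ge\frac1{16}\|a\|^2$.

From $dJ=-J(dM)J$ we get $d\widehat A=J(dM)R$. Since also $JMR=0$,
$$
dH=\tfrac12\big(L^\top(dM)R+R^\top(dM)L\big).
$$
Write the rows of the reply as $k^{-1/2}H^{1/2}\xi_i$, and let $N=\sum_{i\le k}(\xi_i\xi_i^\top-I)$. The log-density of the reply has differential
$$
\tfrac12\operatorname{tr}\big(NH^{-1/2}(dH)H^{-1/2}\big)=\tfrac12\operatorname{tr}\big(N\widetilde L^\top(dM)\widetilde R\big), \tag{8}
$$
where $\widetilde L=LH^{-1/2}$ and $\widetilde R=RH^{-1/2}$ have norm $O(1)$.

Because $\phi$ is even, $M$ is the lower right block of $\phi(\mathcal D)$, where
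$$
\mathcal D=\begin{pmatrix}0&\Pi O\\O^\top\Pi^\top&0\end{pmatrix}.
$$
Write $\phi(x)=1+\int\widehat\phi(\omega)e^{i\omega x}d\omega$, where $\widehat\phi$ is a Schwartz function. Duhamel's formula gives
$$
dM=\int\big(V_{21}(d\Pi)OV'_{22}+V_{22}O^\top(d\Pi)^\top V'_{12}\big)\,d\mu(\omega,s).
$$
Here $V=e^{is\omega\mathcal D}$ and $V'=e^{i(1-s)\omega\mathcal D}$ are unitary, subscripts denote blocks, and $d\mu=i\omega\widehat\phi(\omega)\,d\omega\,ds$ is a fixed finite complex measure on $\mathbb R\times[0,1]$. Substituting into (8), the score of the round is
$$
\tfrac12\int\Big[(V_{21}^\top\widetilde L)\,N\,(OV'_{22}\widetilde R)^\top+(V'_{12}\widetilde R)\,N\,(OV_{22}^\top\widetilde L)^\top\Big]d\mu . \tag{9}
$$

*Step 2: The norm of the score.* Condition on $\Pi$ and on the analyst's randomness. The factors on either side of $N$ in (9) have norm $O(1)$ and are determined by the earlier replies. Given those replies, the $\xi_i$ are independent standard Gaussian vectors. The inequality $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le1/4$, applied to the eigenvalues of the symmetric part of $X$, gives
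$$
\mathbb Ee^{\langle X,N\rangle}\le e^{2k\|X\|_F^2}\qquad\text{whenever }\|X\|_F\le1/4 . \tag{10}
$$
Sum (9) over the rounds, and split each factor into its real and imaginary parts. For each $(\omega,s)$, the integrand becomes a linear combination of eight sums to which Lemma 1 applies with $\ell=\ell'=d$, after scaling by a constant and padding with zeros. Minkowski's inequality gives
$$
\big\|\,\|\mathsf G\|\,\big\|_{L^p}\le C(\sqrt{kT\Lambda}+\Lambda),\qquad\Lambda=d+\log T+p .
$$
For the Frobenius norm, use $\mathrm{vec}(BNB'^\top)=(B'\otimes B)\,\mathrm{vec}(N)$. By (10), Lemma 1 applies to $\mathrm{vec}(N)$ with $\ell=d^2$ and $\ell'=1$. This gives the same bound for $\|\mathsf G\|_F$, with $\Lambda=d^2+\log T+p$.

*Step 3: Interpolation.* Let $\|\cdot\|_\star$ be the norm in which $f$ is Lipschitz, and assume that $\|f(\mathcal T,\Pi')\|_{L^p}<\infty$. By mollifying in the second argument and adding a small constant, we may assume that $f$ is positive and smooth, with bounded Hessian. Put $g=f^p$ and $\Pi_s=\Pi\cos s+\Pi'\sin s$.

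Given $\mathcal T$, the density of $\Pi$ is proportional to $e^{-m\|\Pi\|_F^2/2}\mathcal L(\mathcal T\mid\Pi)$. By Step 1, $\mathcal L$ and its gradient are bounded in $\Pi$, so integration by parts has no boundary terms. With all derivatives of $g$ evaluated at $\Pi_s$,
$$
m\,\mathbb E\langle\nabla g,\Pi\rangle=\cos s\;\mathbb E\operatorname{tr}\nabla^2g+\mathbb E\langle\nabla g,\mathsf G\rangle,\qquad m\,\mathbb E\langle\nabla g,\Pi'\rangle=\sin s\;\mathbb E\operatorname{tr}\nabla^2g .
$$
The second-order terms cancel in the derivative of $\mathbb Eg(\mathcal T,\Pi_s)$, leaving
$$
\frac{d}{ds}\mathbb Eg(\mathcal T,\Pi_s)=-\frac{\sin s}{m}\,\mathbb E\langle\nabla g,\mathsf G\rangle .
$$
The Lipschitz property gives $|\langle\nabla g,\mathsf G\rangle|\le pf^{p-1}\|\mathsf G\|_\star$. By Hölder's inequality,
$$
\Big|\frac{d}{ds}\|f(\mathcal T,\Pi_s)\|_{L^p}\Big|\le\frac{\sin s}{m}\,\big\|\,\|\mathsf G\|_\star\big\|_{L^p}.
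$$
Integrate over $s\in[0,\pi/2]$ and apply Step 2. ∎

**Proof of Lemma 3.** Write $a=b+v$ with $b\in\mathcal B$ and $v\in\mathcal V$, and write $\widehat a=b+u$. The normal equations, the orthogonality $u\perp v$, and (5) give
$$
\tfrac14\|u\|^2\le\|\Pi u\|^2=\langle\Pi u,\Pi v\rangle\le\delta\|u\| .
$$
Hence $\|u\|\le4\delta$ and $\|\Pi u\|\le2\delta$. By (5), $\|\Pi v\|$ is within $\delta$ of $\|v\|$, so $\|\Pi(a-\widehat a)\|$ is within $3\delta$ of $\|v\|$. Also $\|\Phi u\|\le8\delta$, so $\|\Phi\widehat a\|$ is within $8\delta+\eta/2$ of $\|b\|$. Since $\|v\|^2+\|b\|^2=1$, the triangle inequality in $\mathbb R^2$ bounds the total error by $11\delta+\eta/2=\eta$. ∎

## Appendix B: Proof of Theorem 3

We first describe the analyst and prove a lemma that is common to all three tasks.

Fix an integer $r\ge1$ and scales $\tau,\beta>0$. The analyst draws a uniformly random $V\in\mathbb R^{n\times r}$ with orthonormal columns, fixes a matrix $A_0$ that depends only on $V$, and sets $U_1=0\in\mathbb R^{n\times r}$. In round $t$ it draws $\Theta_t,\Gamma_t\in\mathbb R^{r\times d}$ and $Z_t\in\mathbb R^{n\times d}$ with i.i.d. standard Gaussian entries, and queries
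$$
A_t=A_0+\tau V\Theta_t+Z_t/\sqrt n+\beta U_t\Gamma_t . \tag{11}
$$
From the answer and $\Theta_t$ it computes a matrix $F_t\in\mathbb R^{r\times d}$, specified below, and sets
$$
U_{t+1}=U_t+Z_tF_t^\top/\sqrt n .
$$
We require that $\|F_t\|_F\le\omega(\Theta_t)$ for a function $\omega$ with $\mathbb E\,\omega(\Theta_t)^2\le1$.

Let $P$ be the orthogonal projector onto the row space of $\Pi$. It has rank at most $m$, and the decoder sees $A_t$ only through $PA_t$. Let $\mathcal H_t$ consist of $\Pi$, the decoder's randomness, $V$, and all draws before round $t$. Define
$$
R=\sqrt{rd}/\beta,\qquad s_t=\sqrt n\;\mathbb E\langle F_t,V^\top PZ_t\rangle,\qquad\Xi_t=\Theta_t-\tau\sqrt n\,V^\top PZ_t .
$$

**Lemma 4.** *Assume that $n\ge\max\{d,R\}$. Then:*

1. *Given $\mathcal H_t$, the matrix $\Xi_t$ is centered and independent of $PA_t$. Moreover, $s_t=\mathbb E\langle F_t,\Theta_t-\Xi_t\rangle/\tau$.*
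2. *$\mathbb E\|\beta U_t\Gamma_t\|_F^2\le8\beta^2dT$ for all $t\le T$.*
3. *$\big(\sum_{t\le T}s_t\big)^2\le rmT\,(2R+3m+3d)$.*

*Proof.* Given $\mathcal H_t$, the matrices $\Theta_t,\Gamma_t,Z_t,A_t$ are jointly Gaussian, and different column indices are independent. The cross-covariance of a column of $\Xi_t$ with the same column of $PA_t$ is $\tau V^\top P-\tau V^\top P=0$. Together with the definition of $\Xi_t$, this proves part 1.

In the same way, the centered matrices $\Gamma_t-\beta\sqrt n\,U_t^\top PZ_t$ and $(I-P)Z_t$ are uncorrelated with the pair $(PA_t,\Theta_t)$. Given $\mathcal H_t$, they are therefore independent of $F_t$. Hence
$$
\sqrt n\;\mathbb E\langle F_t,U_t^\top Z_t\rangle=\sqrt n\;\mathbb E\langle F_t,U_t^\top PZ_t\rangle=\mathbb E\langle F_t,\Gamma_t\rangle/\beta\le R, \tag{12}
$$
where the last step is the Cauchy–Schwarz inequality.

Since $\Theta_t$ is independent of $PZ_t$, Proposition 1 and the Poincaré inequality give
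$$
\mathbb E\|PZ_tF_t^\top\|_F^2\le\mathbb E\|PZ_t\|^2\le(\sqrt m+\sqrt d)^2+1\le3(m+d).
$$
The same argument bounds $\mathbb E\|Z_tF_t^\top\|_F^2$ by $3(n+d)$. Expanding the squares and using (12),
$$
\mathbb E\|PU_{t+1}\|_F^2-\mathbb E\|PU_t\|_F^2\le\frac{2R+3m+3d}{n},\qquad\mathbb E\|U_{t+1}\|_F^2-\mathbb E\|U_t\|_F^2\le\frac{2R+3n+3d}{n}\le8 .
$$
The second inequality proves part 2, since $\mathbb E\|U_t\Gamma_t\|_F^2=d\,\mathbb E\|U_t\|_F^2$.

Finally, $V$ is independent of $P$, so $\mathbb E\|PV\|_F^2\le rm/n$. The first inequality then gives
$$
\Big(\frac1n\sum_ts_t\Big)^2=\big(\mathbb E\langle PV,PU_{T+1}\rangle\big)^2\le\frac{rm}{n}\cdot\frac{T(2R+3m+3d)}{n},
$$
which is part 3. ∎

### B.1 Embedding and Regression

*Step 1: Parameters.* Let $\Lambda$ be a large absolute constant, and let $\varepsilon_0=(20\Lambda)^{-2}$. Replace $T$ by $\min\{T,\lfloor n^2\varepsilon^2/(8d^2)\rfloor\}$, which is at least $1$ because $n\ge d/\varepsilon^2$. If this decreases $T$, the new value satisfies $d\sqrt T/\varepsilon\ge n/4$. It therefore suffices to prove $m\ge cd\sqrt T/\varepsilon$ for the new $T$.

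Take $r=1$, so that $V=v$ is a unit vector, and set
$$
A_0=ve_1^\top,\qquad\tau=\Lambda\varepsilon/\sqrt d,\qquad\beta=\varepsilon/\sqrt{8dT}.
$$
Then $R=\sqrt{8T}\,d/\varepsilon$ lies between $d$ and $n$, so Lemma 4 applies. Fix a round and write $\theta=\tau\Theta_t^\top\in\mathbb R^d$.

*Step 2: A correct answer reveals the signal.* In this step, the constants in $O(\cdot)$ do not depend on $\Lambda$. By Markov's inequality, part 2 of Lemma 4 and Proposition 1, the following hold together with probability at least $0.99$:
$$
\|\theta\|\le20\Lambda\varepsilon\le\sqrt\varepsilon,\qquad\|\beta U_t\Gamma_t\|_F\le20\varepsilon,\qquad\Big\|\frac{Z_t^\top Z_t}{n}-I\Big\|+\frac{\|Z_t^\top v\|}{\sqrt n}=O\Big(\sqrt{\frac dn}\Big)=O(\varepsilon).
$$
On this event, (11) gives, in operator norm,
$$
A_t^\top A_t=I+e_1e_1^\top+e_1\theta^\top+\theta e_1^\top+O(\varepsilon). \tag{13}
$$
We now define an estimate $\widehat\theta$ from the answer, and a set $\mathcal I$ of at least $d/2$ coordinates. Let $\theta_{\mathcal I}$ denote $\theta$ with the coordinates outside $\mathcal I$ set to zero.

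- For embedding, let $\mathcal I=\{1,\dots,d\}$ and $\widehat\theta=(I-\frac12e_1e_1^\top)(Y^\top Ye_1-2e_1)$. A correct answer satisfies $Y^\top Y=A_t^\top A_t+O(\varepsilon)$.
- For regression, let $\mathcal I=\{2,\dots,d\}$ and $\widehat\theta=(0,\widehat w)$. By (13), $X^\top X=I+O(\varepsilon)$, $X^\top y=(\theta_2,\dots,\theta_d)^\top+O(\varepsilon)$, and $\|y\|=O(1)$. A correct answer satisfies $\|X(\widehat w-w^*)\|\le\varepsilon\|y\|$, where $w^*=(X^\top X)^{-1}X^\top y$.

In both cases, a correct answer on the above event gives $\|\widehat\theta-\theta_{\mathcal I}\|\le C_0\varepsilon$, with $C_0$ independent of $\Lambda$. This bound therefore fails with probability at most $0.06$.

*Step 3: Conclusion.* Let $F_t=\widehat\theta^\top/\|\widehat\theta\|$, or $F_t=0$ if $\widehat\theta=0$. When the bound of Step 2 holds, $F_t\theta\ge\|\theta_{\mathcal I}\|-2C_0\varepsilon$. In all cases, $F_t\theta\ge-\|\theta_{\mathcal I}\|$. Comparison with the $\ell_1$ norm gives $\mathbb E\|\theta_{\mathcal I}\|\ge0.79\,\tau\sqrt{|\mathcal I|}$. By the Cauchy–Schwarz inequality, for $\Lambda\ge200C_0$,
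$$
\mathbb E[F_t\theta]\ge\big(0.79-2\sqrt{0.06}\big)\,\tau\sqrt{|\mathcal I|}-2C_0\varepsilon\ge\Lambda\varepsilon/5 .
$$
Given $\mathcal H_t$, the matrix $F_t$ is a function of $PA_t$. Part 1 of Lemma 4 then gives $\mathbb E\langle F_t,\Xi_t\rangle=0$ and
$$
s_t=\mathbb E[F_t\theta]/\tau^2\ge d/(5\Lambda\varepsilon).
$$
By part 3, $R^2/(200\Lambda^2)\le m(5R+3m)$. Hence $m\ge cR$, as required. ∎

### B.2 Low-Rank Approximation

*Step 1: Parameters.* Replace $T$ by $\min\{T,\lfloor n^2/(8rd)\rfloor\}$, which is at least $1$. If this decreases $T$, the new value satisfies $\sqrt{rdT}\ge n/4$ and $rT\ge n/8$. It therefore suffices to prove $m\ge c\min\{rT,\sqrt{rdT}\}$ for the new $T$. Set
$$
A_0=0,\qquad\tau^2=180/r,\qquad\beta=1/\sqrt{8T},\qquad F_t=\Theta_tQ_t/\sqrt{rd},
$$
where $Q_t$ is the rank-$r$ projector returned in round $t$. Then $R=\sqrt{8rdT}\le n$, and Lemma 4 applies with $\omega(\Theta)=\|\Theta\|_F/\sqrt{rd}$.

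*Step 2: A correct answer captures the signal.* Let $N_t=A_t-\tau V\Theta_t$. By part 2 of Lemma 4, $\mathbb E\|N_t\|_F^2\le2d$. The matrix $\tau V\Theta_t$ has rank at most $r$, so the optimal cost is at most $\|N_t\|_F$. A correct answer therefore satisfies
$$
\tau\|\Theta_t(I-Q_t)\|_F\le\|A_t(I-Q_t)\|_F+\|N_t\|_F\le3\|N_t\|_F .
$$
On the event that the answer is incorrect, we use the Cauchy–Schwarz inequality and $\mathbb E\|\Theta_t\|_F^4\le3(rd)^2$. Altogether,
$$
\mathbb E\|\Theta_t(I-Q_t)\|_F^2\le\frac{18d}{\tau^2}+rd\sqrt{3/20}\le\frac{rd}{2},
$$
so $\mathbb E\langle\Theta_tQ_t,\Theta_t\rangle=\mathbb E\|\Theta_tQ_t\|_F^2\ge rd/2$.

*Step 3: Conclusion.* Condition on $\mathcal H_t$ and write $\Theta_t=\mathbb E[\Theta_t\mid PA_t]+\Theta'$. By joint Gaussianity and part 1 of Lemma 4, the centered pair $(\Theta',\Xi_t)$ is independent of $PA_t$. Thus
$$
\mathbb E[\Theta_t^\top\Xi_t\mid PA_t]=\mathbb E[\Theta'^\top\Xi_t]=\mathbb E[\Theta_t^\top\Xi_t]=rI_d .
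$$
Since $Q_t$ is a function of $PA_t$ and has trace $r$, we get $\mathbb E\langle\Theta_tQ_t,\Xi_t\rangle=r^2$. Using $r\le d/4$,
$$
s_t\ge\frac{rd/2-r^2}{\tau\sqrt{rd}}\ge\frac{r\sqrt d}{54}.
$$
Part 3 of Lemma 4 now gives $rdT\le Cm\,(\sqrt{rdT}+m+d)$. If $d$ is the largest term in the parentheses, then $m\ge crT$. Otherwise $m\ge c\sqrt{rdT}$. ∎
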